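\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ut}{\underline{\tau}}

\title{Mean-Field Transformers with Sub-Gaussian Tokens\\ and Smoothly Distributed Heads:\\
Local Well-Posedness and Sharp Subpolynomial Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

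\begin{abstract}
For compactly supported tokens and heads, Liu and Herty show that a softmax transformer with infinitely many heads approaches its infinite-token limit at a polynomial rate in the number $N$ of tokens. We determine what remains of this result without compact support. We consider sub-Gaussian tokens in fixed dimension, a short depth interval, and a fixed sub-Gaussian head distribution with finite Fisher information in the key matrix.

First, averaging over such heads regularizes the dynamics. The mean-field equation is well posed, and $N$ independent tokens converge to its solution at least at the rate
\[
(\log N)^{-(\frac12-o(1))\,\log\log\log N/\log\log\log\log N}.
\]
Second, this rate is optimal in the class, including the constant $\frac12$. It is attained by standard Gaussian tokens, centered Gaussian query and key matrices of any variance, and a rank-one mean value matrix, once the network has $\log\log N$ layers. For a fixed number $L$ of layers, the worst-case rate in the class is $\exp(-\Theta((\log N)^{1/(2L+1)}))$. If the head distribution is also compactly supported, the worst-case rate in continuous depth is $(\log N)^{-\Theta(\log\log\log N)}$. The lower bounds already hold for the mean of the output tokens, and they persist for networks with $H\ge N$ sampled heads.
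\end{abstract}

\section{Introduction}

When the numbers $N$ of tokens, $H$ of heads and $L$ of layers tend to infinity, the forward pass of a transformer becomes a nonlinear transport equation for a token distribution $\mu_t$, driven by a head distribution $\rho$. Liu and Herty \cite{LH} couple this equation with Langevin training of $\rho$. For frozen $\rho$ they prove that the solution is Lipschitz in its initial datum for the distance $\Wass_2$, and that $N$ independent tokens approach it at a polynomial rate \cite[Theorems 4.1 and 4.2]{LH}. Both theorems assume that $\mu_0$ and $\rho$ have compact support. This excludes Gaussian tokens. It also excludes the head distributions produced by Langevin training, which have a density on the whole parameter space.

We ask how far the two theorems extend. Smoothness of $\rho$ turns out to be enough for uniqueness and propagation of chaos for all sub-Gaussian tokens, on a short depth interval. The polynomial rate is lost, and we identify its replacement. Write $\log^{(j)}$ for the $j$-fold iterated logarithm, and set
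\[
\Gamma(N):=\frac{\log^{(2)}N\;\log^{(3)}N}{2\log^{(4)}N},
\qquad
E_N:=\sup_{t\le T}\Wass_2(\mu^N_t,\mu_t).
\]
Here $\mu_t^N$ is the empirical measure of $N$ initially independent tokens in the infinite-head network, and $\mu_t$ is the mean-field solution with the same number of layers. The main theorem is stated now and assembled in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:tokens} and \ref{ass:heads} hold: the tokens and heads are sub-Gaussian, the feed-forward map is Lipschitz, and $\rho$ has finite Fisher information in the key matrix. There is $T_0>0$ such that, for every $T\in(0,T_0]$, the mean-field equation has a unique uniformly sub-Gaussian solution on $[0,T]$. The following bounds hold with probability tending to one as $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item For any choice of $L=L_N\in\mathbb N\cup\{\infty\}$,
\[
E_N\le e^{-(1-o(1))\Gamma(N)}.
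\]
In the Gaussian model of Example~\ref{ex:G} with $L\ge\log^{(2)}N$, one has $E_N=e^{-(1+o(1))\Gamma(N)}$.
\item For fixed finite $L$,
\[
E_N\le \exp\big(-c(\log N)^{1/(2L+1)}\big).
\]
In Example~\ref{ex:G} the reverse inequality holds with another constant.
\item If $\rho$ also has compact support, then for any choice of $L$,
\[
E_N\le \exp\big(-c\log^{(2)}N\,\log^{(3)}N\big).
\]
In Example~\ref{ex:C} with $L\ge\log^{(2)}N$ the reverse inequality holds with another constant.
\end{enumerate}
The constants do not depend on $N$. All the bounds remain true if $\rho$ is replaced in the $N$-token network by $H\ge N$ independent heads sampled from it.
\end{theorem}

Part (c) keeps the compactness assumption of \cite{LH} on the heads. It shows that unbounded tokens alone can rule out every polynomial rate. The proof has four components.
\begin{enumerate}
\item An \emph{integration by parts in the key matrix} expresses the velocity through the log-partition function of the tokens instead of its gradient. The dynamics is then Lipschitz in every polynomially weighted norm (Section~\ref{sec:apriori}).
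\item Optimizing the degree of the weight gives a \emph{modulus of continuity} for the solution map, and hence the upper bounds (Section~\ref{sec:wp}).
\item In the two examples the same identity shows that the token system is \emph{order preserving}. The randomness of one extreme token passes through a chain of scales to the bulk, without cancellation (Section~\ref{sec:lower}).
\item A law of large numbers over heads, uniform over token distributions with bounded support, gives a \emph{joint limit} in $N$ and $H$ as soon as $H\gg(\log N)^{d^2+3}$, where $d$ is the token dimension (Section~\ref{sec:heads}).
\end{enumerate}

\subsection{Related work}
The transport description of self-attention goes back to Sander et al.\ \cite{SABP} and Geshkovski et al.\ \cite{GLPR}. Castin et al.\ \cite{CACP} prove well-posedness for compactly supported tokens and construct explicit Gaussian solutions. Chen, Lin, Liu and Rigollet \cite{CLLR} study propagation of chaos for bounded tokens and bounded weights. Barboni et al.\ \cite{BDFP} allow unbounded head distributions with compactly supported tokens. We borrow their formulation of the forward pass as an ODE for the flow map.

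For unbounded tokens, the closest quantitative results are those of Bohbot et al.\ \cite{BLPV} and Boursier and Boyer \cite{BB}. They prove polynomial rates for sub-Gaussian tokens and fixed attention weights, for one layer and, in \cite{BLPV}, for finitely many layers. The exponent in \cite{BLPV} deteriorates as the query--key matrix grows, and a logarithmic rate is found there in the hardmax limit. Cole, Nelsen and Furuya \cite{CNF} study the stability of measure-to-measure transformers on sub-Gaussian inputs, and \cite{NGA} treats noncompact laws for normalized Gaussian attention. Regimes in which a few extreme keys dominate a softmax are analyzed in \cite{BCLPR,Yang}.

To our knowledge, these works give neither uniqueness for general sub-Gaussian tokens in continuous-depth dot-product attention, nor the rates of Theorem~\ref{thm:main}. Several of our tools are classical: integration by parts against a density, as in Stein's lemma \cite{Stein}, and positivity for cooperative systems \cite{Smith}. The Sobolev argument of Section~\ref{sec:heads} follows an idea used for entropic transport in \cite{GCBCP}.

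\section{The Model: Tokens, Heads and Depth}\label{sec:model}

\subsection{The velocity field}
For a probability measure $\mu$ on $\R^d$, let $\Lambda_\mu(\xi):=\log\int e^{\xi\cdot y}\,d\mu(y)$. A softmax head $\theta=(Q,K,V)\in(\R^{d\times d})^3$ sends a token $x$ to $V\nabla\Lambda_\mu(K^\top q)$, where $q=Qx/\sqrt d$. If $\mu=\frac1N\sum_j\delta_{x_j}$, then
\[
\nabla\Lambda_\mu(\xi)=\sum_j\alpha_j(\xi)x_j,\qquad
\alpha_j(\xi):=\frac{e^{\xi\cdot x_j}}{\sum_l e^{\xi\cdot x_l}}.
\]
With a feed-forward map $F$, the forward equation of \cite{LH} reads
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\nabla\cdot\big(\mu_t(\sV_{\rho,\mu_t}+F)\big)=0,\qquad
\sV_{\rho,\mu}(x):=\int V\nabla\Lambda_\mu\big(K^\top Qx/\sqrt d\big)\,d\rho(\theta).
\end{equation}

\subsection{Finite and continuous depth}
Fix $T>0$ and $L\in\mathbb N\cup\{\infty\}$. For finite $L$, put $\eta=T/L$ and $\ut=\eta\lfloor\tau/\eta\rfloor$, and call the multiples of $\eta$ \emph{grid times}. For $L=\infty$, put $\ut=\tau$ and call every time a grid time. The flow with initial measure $\nu$ solves
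\begin{equation}\label{eq:flow}
X_t=\id+\int_0^t\cV_\nu(X_{\ut})\,d\tau,\qquad
\cV_\nu(X):=\big(\sV_{\rho,X_\#\nu}+F\big)\circ X .
\end{equation}
For finite $L$ this is the residual network with $L$ layers, interpolated linearly. For $L=\infty$ it is the characteristic system of \eqref{eq:pde}.

Let $z_1,\dots,z_N$ be independent with law $\mu_0$, and let $\mu_0^N$ be their empirical measure. We write $\mu_t$ and $\mu_t^N$ for $(X_t)_\#\nu$ when $\nu=\mu_0$ and $\nu=\mu_0^N$, respectively. In the second case $x_i(t):=X_t(z_i)$ are the tokens. Replacing $\rho$ by the empirical measure $\rho^H$ of $H$ independent heads, independent of the tokens, defines $\mu_t^{N,H}$.

\subsection{Two examples}
In both examples $d\ge1$ is arbitrary, $\mu_0=\gamma:=\mathcal N(0,I_d)$, $F=0$ and $v>0$. Matrix norms are Frobenius norms.

\begin{example}[Gaussian heads]\label{ex:G}
The matrices $Q,K,V$ are independent. The entries of $Q$ and $K$ are independent $\mathcal N(0,\sigma^2)$ variables, for any $\sigma>0$. The matrix $V$ is Gaussian, possibly deterministic, with mean $v\,e_1e_1^\top$.
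\end{example}

\begin{example}[Bounded heads]\label{ex:C}
Here $Q=\sqrt d\,I$, $V=v\,e_1e_1^\top$, and $K$ has density proportional to $(D^2-|K|^2)_+^4$. The radius $D$ is any number above a threshold depending only on $d$, given in Section~\ref{sec:lower}.
\end{example}

Since $\nabla\Lambda_\gamma(\xi)=\xi$ and $K$ is centered, $\sV_{\rho,\gamma}=0$. Thus $\mu_t\equiv\gamma$ in both examples, for every $L$.

\section{Assumptions and A Priori Estimates}\label{sec:apriori}

For $a\ge1$, let $\G_a$ be the set of probability measures with $\int e^{|x|^2/a^2}d\mu\le3$. A curve is \emph{uniformly sub-Gaussian} if it stays in one set $\G_a$.

\begin{assumption}[Tokens and feed-forward map]\label{ass:tokens}
For some $a\ge1$, $\int e^{|x|^2/a^2}d\mu_0\le2$. The map $F$ is Lipschitz.
\end{assumption}

\begin{assumption}[Heads]\label{ass:heads}
For some $c>0$, $\int e^{c|\theta|^2}d\rho<\infty$. For almost every $(Q,V)$, the conditional law of $K$ has a density $p\in W^{1,1}_{\rm loc}$. The score $\sS:=\nabla_Kp/p$ belongs to $L^2(\rho)$.
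\end{assumption}

\begin{remark}
Both examples satisfy these assumptions, with $a=2\sqrt d$. Assumption~\ref{ass:heads} also holds for every density proportional to
\[
\exp\Big(-\beta^{-1}\big[\langle V,G(K^\top Q)\rangle+\tfrac\lambda2|\theta|^2\big]\Big),\qquad \beta,\lambda>0,
\]
with $G$ bounded and Lipschitz, because then $|\sS|\le C(|V||Q|+|K|)$. The single-layer Gibbs measures of \cite[Section 8]{LH} have this form when the training tokens are bounded.
\end{remark}

For integers $k\ge1$ and Borel maps $h:\R^d\to\R^d$, define
\[
\omega_k(z):=(\sqrt k+|z|)^k,\qquad \|h\|_k:=\sup_z\frac{|h(z)|}{\omega_k(z)} .
\]
In this section $\nu\in\G_a$ and $\|X\|_1,\|Y\|_1\le M$. Then $X_\#\nu\in\G_{a'}$ for some $a'=a'(a,M)$. Constants $c,C$ may depend on $d,\rho,F,a,M$, but never on $k$.

\begin{lemma}[Log-partition function]\label{lem:log}
For all $\xi\in\R^d$ and $\mu,\mu'\in\G_a$:
\begin{enumerate}[label=(\roman*)]
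\item $|\Lambda_\mu(\xi)|\le C|\xi|(1+|\xi|)$, $|\nabla\Lambda_\mu(\xi)|\le C(1+|\xi|)$ and $|\nabla^2\Lambda_\mu(\xi)|\le C(1+|\xi|)^2$;
\item $|\Lambda_{X_\#\nu}(\xi)-\Lambda_{Y_\#\nu}(\xi)|\le C^k\|X-Y\|_k\,|\xi|\,\omega_k(\xi)$;
\item $|\Lambda_\mu(\xi)-\Lambda_{\mu'}(\xi)|\le|\xi|\,e^{C(1+|\xi|)^2}\Wass_2(\mu,\mu')$, where $C$ depends only on $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ denote the average for the probability measure $Z^{-1}e^{\xi\cdot X(z)}\nu(dz)$. Jensen's inequality gives $Z\ge e^{-C|\xi|}$. Also $\xi\cdot X(z)\le|z|^2/(2a^2)+C(1+|\xi|)^2$. Hence $\langle e^{|z|^2/(2a^2)}\rangle\le e^{C(1+|\xi|)^2}$, and the event $|z|>C(1+|\xi|)+u$ has probability at most $e^{-u^2/(2a^2)}$. Integrating this tail gives
\begin{equation}\label{eq:tilt}
\langle\omega_k\rangle\le C^k\omega_k(\xi).
\end{equation}
For $X=\id$, the gradient and Hessian of $\Lambda_\nu$ are the mean and covariance of this measure. This proves (i).

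Along the segment from $Y$ to $X$, the derivative of the log-partition function is $\xi\cdot\langle X-Y\rangle$, with the average taken at the intermediate map. So \eqref{eq:tilt} gives (ii).

For (iii), integrate $|e^{\xi\cdot x}-e^{\xi\cdot y}|\le|\xi||x-y|(e^{\xi\cdot x}+e^{\xi\cdot y})$ against an optimal coupling. Then use Cauchy--Schwarz and the lower bound on the two partition functions.
\end{proof}

For a single head, a perturbation of the tokens changes the attention weights by a factor proportional to the query. This is the obstacle to a Gr\"onwall argument with unbounded tokens. Averaging over keys removes the factor.

\begin{lemma}[Regularization by heads]\label{lem:ibp}
Let Assumption~\ref{ass:heads} hold and let $\mu,\mu'\in\G_a$.
\begin{enumerate}[label=(\roman*)]
\item $|\sV_{\rho,\mu}(0)|\le C$, and $\sV_{\rho,\mu}$ is $C$-Lipschitz on $\R^d$.
\item If $|\Lambda_\mu(\xi)-\Lambda_{\mu'}(\xi)|\le\Delta\,|\xi|\,\omega_k(\xi)$ for all $\xi$, then
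\[
\|\sV_{\rho,\mu}-\sV_{\rho,\mu'}\|_k\le \Delta\,\|\sS\|_{L^2(\rho)}\,\big\|(1+|\theta|^2)^{k+1}\big\|_{L^2(\rho)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(Q,V)$ and $q\neq0$. Let $f(\xi)$ and $\psi(K)$ be $C^1$ functions which, with their gradients, grow polynomially. We have $\partial_{K_{ij}}[f(K^\top q)]=q_i\,\partial_jf(K^\top q)$. Multiply by $\psi\,q_i/|q|^2$, sum over $i$ and integrate by parts to get
\begin{equation}\label{eq:ibp}
\int\psi\,\nabla f(K^\top q)\,p\,dK
=-\int\big(f(K^\top q)-f(0)\big)\frac{(\nabla\psi+\psi\sS)^\top q}{|q|^2}\,p\,dK .
\end{equation}
There is no boundary term, since $p$ and $|\nabla_Kp|$ integrate every polynomial for almost every $(Q,V)$. Note that $|K^\top q|/|q|\le|K|$.

For (ii), take $\psi=1$ and $f=\Lambda_\mu-\Lambda_{\mu'}$. The left side of \eqref{eq:ibp} is then bounded by $\Delta\int|K||\sS|\,\omega_k(K^\top q)\,p\,dK$. By continuity this also holds at $q=0$. For $q=Qx/\sqrt d$ we have $\omega_k(K^\top q)\le(1+|\theta|^2)^k\omega_k(x)$. Multiply by $|V|$, integrate over $(Q,V)$ and apply Cauchy--Schwarz.

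For (i), the bound at $x=0$ follows from Lemma~\ref{lem:log}(i), which also justifies
\[
\nabla_x\sV_{\rho,\mu}(x)=d^{-1/2}\int V\,\nabla^2\Lambda_\mu(K^\top q)\,K^\top Q\,d\rho.
\]
Apply \eqref{eq:ibp} with $\psi$ an entry of $K$ and $f=\partial_j\Lambda_\mu$. We have $|f(\xi)-f(0)|\le C|\xi|$, by the Hessian bound when $|\xi|\le1$ and by the gradient bound when $|\xi|>1$. Therefore
\[
|\nabla_x\sV_{\rho,\mu}(x)|\le C\int|V||Q||K|(1+|K||\sS|)\,d\rho\le C.\qedhere
\]
\end{proof}

Put $\lambda_k:=C^k\|(1+|\theta|^2)^{k+1}\|_{L^2(\rho)}$, with $C$ sufficiently large. Then
\begin{equation}\label{eq:lambda}
\lambda_k\le(Ck)^k\quad\text{in general},\qquad
\lambda_k\le C^k\quad\text{if $\rho$ has compact support}.
\end{equation}

\begin{lemma}[Weighted Lipschitz estimate]\label{lem:lip}
Under Assumptions~\ref{ass:tokens} and \ref{ass:heads},
\[
\|\cV_\nu(X)\|_1\le C,\qquad \|\cV_\nu(X)-\cV_\nu(Y)\|_k\le\lambda_k\|X-Y\|_k .
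\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ibp}(i) gives the first bound, and controls the change of the evaluation point from $X(z)$ to $Y(z)$. Lemmas~\ref{lem:log}(ii) and \ref{lem:ibp}(ii) control the change of measure from $X_\#\nu$ to $Y_\#\nu$, since $\omega_k(X(z))\le(M+1)^k\omega_k(z)$.
\end{proof}

\section{Well-Posedness and Stability of the Token Dynamics}\label{sec:wp}

\begin{theorem}[Existence and uniqueness]\label{thm:wp}
Let Assumptions~\ref{ass:tokens} and \ref{ass:heads} hold. There is $T_0\in(0,1]$ such that, for $T\le T_0$, every $L$ and every $\nu\in\G_a$, equation \eqref{eq:flow} has a solution with
\begin{equation}\label{eq:bounds}
\|X_t-\id\|_1\le Ct\le1,\qquad \mathrm{Lip}(X_t)\le C .
\end{equation}
For $L=\infty$, $(X_t)_\#\nu$ is a uniformly sub-Gaussian weak solution of \eqref{eq:pde}. On any compact interval there is at most one narrowly continuous, uniformly sub-Gaussian weak solution with a given initial datum.
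\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lip} with $k=1$, the map $\cV_\nu$ is bounded and Lipschitz on the ball $\|X\|_1\le3$ of a Banach space. Existence and the first bound follow from the Picard--Lindel\"of theorem if $L=\infty$, and by induction over layers otherwise. The velocity is uniformly Lipschitz in $x$ by Lemma~\ref{lem:ibp}(i), which gives the second bound. For $L=\infty$, the chain rule shows that $(X_t)_\#\nu$ is a weak solution.

Conversely, a uniformly sub-Gaussian solution has a uniformly Lipschitz velocity field, bounded at the origin. It is therefore the image of its initial datum under the flow of that field \cite[Proposition 8.1.8]{AGS}. This flow solves \eqref{eq:flow} and is bounded in $\|\cdot\|_1$. Two such flows coincide by Lemma~\ref{lem:lip} and Gr\"onwall's inequality.
\end{proof}

Some restriction on the depth is necessary. For $d=1$ and $F=0$, centered Gaussian solutions have variance satisfying $\dot\Sigma=2\Sigma^2\int VKQ\,d\rho$, which can blow up; compare \cite{CACP}.

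\begin{theorem}[Modulus of continuity]\label{thm:stab}
Let Assumptions~\ref{ass:tokens} and \ref{ass:heads} hold and let $T\le T_0$. Let $\nu,\nu'\in\G_a$ satisfy $\Wass_2(\nu,\nu')\le\varepsilon$, and let $\nu_t,\nu'_t$ be their evolutions. As $\varepsilon\to0$, uniformly in $\nu,\nu'$, the quantity $\sup_{t\le T}\Wass_2(\nu_t,\nu'_t)$ is at most
\begin{enumerate}[label=(\alph*)]
\item $\exp(-(1-o(1))\Gamma(1/\varepsilon))$, uniformly in $L$;
\item $\exp(-c_L(\log(1/\varepsilon))^{1/(2L+1)})$, for fixed finite $L$;
\item $\exp(-c\log^{(2)}(1/\varepsilon)\log^{(3)}(1/\varepsilon))$, uniformly in $L$, if $\rho$ has compact support.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $R=\sqrt{\log(1/\varepsilon)}$ and let $1\le k\le R$. Let $X_t,X'_t$ be the two flows. By \eqref{eq:bounds}, the measures $\mu=(X_t)_\#\nu$ and $\mu'=(X_t)_\#\nu'$ are uniformly sub-Gaussian, and $\Wass_2(\mu,\mu')\le C\varepsilon$.

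For $|\xi|\le cR$ with $c$ small, Lemma~\ref{lem:log}(iii) bounds $|\Lambda_\mu-\Lambda_{\mu'}|(\xi)$ by $C\sqrt\varepsilon\,|\xi|\le CR^{-k}|\xi|$. For $|\xi|>cR$, Lemma~\ref{lem:log}(i) bounds it by $C|\xi|(1+|\xi|)\le C(cR)^{1-k}|\xi|\omega_k(\xi)$. Lemma~\ref{lem:ibp}(ii) therefore yields
\[
\|\cV_{\nu}(X_t)-\cV_{\nu'}(X_t)\|_k\le\lambda_kR^{1-k},
\]
after enlarging the constant in $\lambda_k$. By Lemma~\ref{lem:lip} applied to $\nu'$, the function $y(t):=\|X_t-X'_t\|_k+R^{1-k}$ satisfies
\[
y(t)\le R^{1-k}+\lambda_k\int_0^ty(\ut)\,d\tau .
\]
Hence $y(t)\le R^{1-k}e^{\lambda_k}$, and $y(t)\le R^{1-k}(1+\lambda_k)^L$ for finite $L$. From \eqref{eq:tilt} at $\xi=0$ we get $\|\omega_k\|_{L^2(\nu')}\le(C\sqrt k)^k$. Consequently
\begin{equation}\label{eq:master}
\Wass_2(\nu_t,\nu'_t)\le C\varepsilon+(C\sqrt k)^k\,R^{1-k}\min\big\{e^{\lambda_k},(1+\lambda_k)^L\big\}.
\end{equation}
It remains to choose $k$, using \eqref{eq:lambda}.

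(a) Take the largest $k$ with $(Ck)^k\le\log R$. Then $k\sim\log^{(2)}R/\log^{(3)}R$, and the last term of \eqref{eq:master} is at most $R^{2-k}\log R$. Finally, $k\log R\sim\Gamma(1/\varepsilon)$.

(b) The last term is at most $R\,(C_Lk^{L+1/2}/R)^k$. For $k=\lfloor c_LR^{2/(2L+1)}\rfloor$ with $c_L$ small, this is at most $Re^{-k}$.

(c) Take $k=\lfloor c\log^{(2)}R\rfloor$ with $c$ so small that $\lambda_k\le\log R$. The last term is then $R^{-(1-o(1))k}$.
\end{proof}

\section{Lower Bounds: the Influence of One Extreme Token}\label{sec:lower}

Throughout this section we work in Example~\ref{ex:G} or \ref{ex:C}, and $R:=\sqrt{2\log N}$. We write $x=(x_1,x_\perp)$ for a generic vector and $x_{i,1}$ for the first coordinate of token $i$. The first coordinate of the mean output is
\[
\bar x(T):=\frac1N\sum_ix_{i,1}(T).
\]
Its mean-field value is zero, so $E_N\ge|\bar x(T)|$.

\subsection{An order-preserving structure}

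In both examples $K$ has a radial, nonincreasing density. Hence $\sS=-\kappa K$ with $\kappa=\kappa(|K|)\ge0$. Let $g$ be the first row of $K$, put $\zeta=|Qe_1|\,g/\sqrt d$, and define the positive measure
\[
\pi(B):=\E\big[\kappa\,g_1^2\,\mathbf 1_{\{\zeta\in B\}}\big],\qquad B\subset\R^d .
\]

\begin{lemma}[Positive interaction]\label{lem:coop}
For $\mu=\frac1N\sum_j\delta_{x_j}$, the field $\sV_{\rho,\mu}$ is parallel to $e_1$, and at every fixed point $x$,
\begin{equation}\label{eq:coop}
\frac{\partial}{\partial x_{j,1}}\,e_1\cdot\sV_{\rho,\mu}(x)=v\int\alpha_j(|x|\zeta)\,\pi(d\zeta)\ \ge0 .
\end{equation}
Moreover, $\pi$ has density at least $e^{-C\ell}$ on
\[
B_\ell:=\{\ell\le\zeta_1\le2\ell,\ |\zeta_\perp|\le1\}.
\]
This holds for all $\ell\ge1$ in Example~\ref{ex:G}, and for $1\le\ell\le D/2-1$ in Example~\ref{ex:C}.
\end{lemma}

\begin{proof}
The matrix $V$ is independent of $(Q,K)$ and has mean $ve_1e_1^\top$, so the field is parallel to $e_1$. Let $x\ne0$ and $\xi=K^\top q$. Formula \eqref{eq:ibp} with $\psi=1$ gives
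\[
e_1\cdot\sV_{\rho,\mu}(x)=v\,\E\big[\kappa\,\Lambda_\mu(\xi)\,\xi_1/|q|^2\big].
\]
Since $\partial\Lambda_\mu(\xi)/\partial x_{j,1}=\xi_1\alpha_j(\xi)$, the derivative is $v\,\E[\kappa\,\alpha_j(\xi)\,\xi_1^2/|q|^2]$. Given $Q$, the pair $(|K|,\xi/|q|)$ has the law of $(|K|,g)$. Also $|q|$ has the law of $|x||Qe_1|/\sqrt d$. This proves \eqref{eq:coop}, and the case $x=0$ follows by continuity.

In Example~\ref{ex:G}, $\kappa=\sigma^{-2}$. The event $|Qe_1|/\sqrt d\in[\sqrt\ell,2\sqrt\ell]$ has probability at least $e^{-C\ell}$. On this event, $\zeta\in B_\ell$ corresponds to $|g|\le3\sqrt\ell$ and $g_1\ge\sqrt\ell/2$. There the Gaussian density of $g$ is at least $e^{-C\ell}$, and the Jacobian is a power of $\ell$ up to constants. In Example~\ref{ex:C}, $\zeta=g$, and the density of $\pi$ is continuous and positive where $\zeta_1\neq0$ and $|\zeta|<D$.
\end{proof}

\subsection{Typical samples}

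Let $J$ be the index of the token with the largest first coordinate at depth zero. Let $m$ be this coordinate and $m'$ the second largest one. We will vary $m$ while freezing $J$ and all other coordinates of the sample.

By \cite[Theorem 1]{FG}, a measure with moments of all orders satisfies $\E\,\Wass_2^2(\mu_0^N,\mu_0)\le C(N^{-1/2}\log N+N^{-2/d})$. Together with the law of large numbers, this shows that under Assumption~\ref{ass:tokens}, with probability tending to one,
\begin{equation}\label{eq:sample}
\int e^{|x|^2/a^2}d\mu_0^N\le\tfrac52,\qquad \Wass_2(\mu_0^N,\mu_0)\le N^{-1/(d+4)} .
\end{equation}

\begin{lemma}\label{lem:good}
There is $c_0=c_0(d)\in(0,1/16]$ such that, with probability tending to one, $R-1\le m'\le m\le R+1$ and the following properties hold. They also hold after $m$ is replaced by any number in $[m',R+1]$.
\begin{enumerate}[label=(\roman*)]
\item $\mu_0^N\in\G_a$ and $\max_j|z_j|\le R+3$.
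\item $\Lambda_{\mu_0^N}(\xi)\ge|\xi|^2/2-3|\xi|$ for $|\xi|\le16c_0R$.
\item $\sum_je^{R(z_{j,1}-m)}\le1+R^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the original sample, \eqref{eq:sample} and the following three bounds hold with probability tending to one:
\[
\max_j|z_j|\le R+1,\qquad m'\ge R-\frac{2\log R}R,\qquad \sum_je^{Rz_{j,1}}\le Re^{R^2}.
\]
The first is a union bound. The second holds because the number of first coordinates above this level is binomial with mean of order $R$. The third is Markov's inequality, since the sum has mean $e^{R^2}$. By \eqref{eq:sample} and Lemma~\ref{lem:log}(iii), we also have $\Lambda_{\mu_0^N}(\xi)\ge|\xi|^2/2-|\xi|$ for $|\xi|\le16c_0R$, if $c_0$ is small.

Now change $m$ within $[m',R+1]$. One token moves by at most $2$. This changes $\Lambda_{\mu_0^N}(\xi)$ by at most $2|\xi|$. It increases the exponential moment by at most $N^{-1}e^{(R+3)^2/4}=o(1)$, because $a\ge2$. This gives (i) and (ii). The sum in (iii) is at most $1+Re^{R^2-Rm'}\le1+R^3$.
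\end{proof}

In Example~\ref{ex:C} we require $D\ge 8/c_0+2$.

\subsection{Propagation across scales}

\begin{proposition}[Sensitivity of the mean output]\label{prop:sens}
After decreasing $T_0$ if necessary, fix $T\in(0,T_0]$. Let $n\le\min\{L,R\}$ be a positive integer, and let $r_0,b\ge1$ satisfy $r_0b^n=c_0R$. In Example~\ref{ex:C}, assume also $b\le2$. For large $N$, every configuration in Lemma~\ref{lem:good} satisfies
\begin{equation}\label{eq:sens}
\frac{\partial\bar x(T)}{\partial m}\ \ge\ \chi:=\exp\big(-n\log n-C(nb+r_0^2+\log R)\big),
\end{equation}
where $C$ depends only on the model and on $T$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The linearized system.}
Only the first coordinates move. Put $u_i(t)=\partial x_{i,1}(t)/\partial m$. By Lemma~\ref{lem:coop},
\[
u_i(t)=\mathbf 1_{\{i=J\}}+\int_0^t\Big(h_iu_i+\sum_jP_{ij}u_j\Big)(\ut)\,d\tau,
\qquad
P_{ij}=v\int\alpha_j(|x_i|\zeta)\,\pi(d\zeta).
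\]
Here $h_i=\partial_1(e_1\cdot\sV_{\rho,\mu_t^N})(x_i)$, and $|h_i|\le C$ by Lemma~\ref{lem:ibp}(i). Take $CT_0\le1/2$. The propagator of the diagonal part, whether a product or an exponential, is then at least $1-CT\ge1/2$. Since $P_{ij}\ge0$, all the $u_i$ are nonnegative. At grid times, variation of constants gives
\begin{equation}\label{eq:duhamel}
u_i(t)\ge\frac12\,\mathbf 1_{\{i=J\}}+\frac12\int_0^t\sum_j(P_{ij}u_j)(\ut)\,d\tau .
\end{equation}

\textbf{Step 2: Large queries attend to large tokens.}
For small $T_0$, \eqref{eq:bounds} gives $|x_i(t)-z_i|\le(1+|z_i|)/4$. Lemmas~\ref{lem:log}(ii) and \ref{lem:good}(ii) give, for $16\le|\xi|\le16c_0R$,
\[
\Lambda_{\mu^N_t}(\xi)\ge\tfrac12|\xi|^2-3|\xi|-CT|\xi|(1+|\xi|)\ge\tfrac14|\xi|^2 .
\]
Let $1\le r\le c_0R$. By convexity, $\Lambda_{\mu_t^N}(\xi)/|\xi|$ is nondecreasing along rays. Thus $\Lambda_{\mu^N_t}(\xi)\ge4r|\xi|$ whenever $|\xi|\ge16r$. A token with $|z_j|<r$ has $|x_j(t)|\le2r$, so the total attention weight of such tokens is at most $e^{-2r|\xi|}$. Hence
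\begin{equation}\label{eq:far}
\sum_{j:\,|z_j|\ge r}\alpha_j(\xi)\ge\frac12\qquad\text{for }|\xi|\ge16r .
\end{equation}

Set $r_s=r_0b^s$ for $0\le s\le n$, and $\ell=2b/c_0$. If $|z_i|\ge r_s$ with $s<n$, and $\zeta\in B_\ell$, then
\begin{equation}\label{eq:reach}
|x_i(t)|\,\zeta_1\ge\tfrac12r_s\ell=r_{s+1}/c_0\ge16r_{s+1}.
\end{equation}
Combining \eqref{eq:far}, \eqref{eq:reach} and the density bound of Lemma~\ref{lem:coop}, we obtain
\begin{equation}\label{eq:step}
\sum_{j:\,|z_j|\ge r_{s+1}}P_{ij}(t)\ge e^{-Cb}\qquad\text{if }|z_i|\ge r_s .
\end{equation}

\textbf{Step 3: The outermost scale attends to token $J$.}
Let $|z_i|\ge r_{n-1}$ and $t\le R^{-3}$. Take $\zeta\in B_\ell$ with $|\zeta_\perp|\le R^{-2}$, and put $\xi=|x_i(t)|\zeta$. Then $\xi_1\ge R$ by \eqref{eq:reach}. Also $|\xi|\le CRb\le CR^2$ and $|\xi_\perp|\le C/R$.

By \eqref{eq:bounds}, every token has moved by at most $CR^{-2}$. Therefore $\xi\cdot x_j(t)=\xi_1z_{j,1}+O(1)$ uniformly in $j$. Since $z_{j,1}\le m$, Lemma~\ref{lem:good}(iii) yields
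\[
\alpha_J(\xi)\ge\frac{c}{\sum_je^{\xi_1(z_{j,1}-m)}}\ge\frac{c}{1+R^3}.
\]
These values of $\zeta$ have $\pi$-measure at least $R^{-C}e^{-Cb}$. Thus
\begin{equation}\label{eq:seed}
P_{iJ}(t)\ge R^{-C}e^{-Cb}\qquad\text{if }|z_i|\ge r_{n-1}\text{ and }t\le R^{-3}.
\end{equation}

\textbf{Step 4: Iteration.}
Since $n\le L$, there are grid times $0=t_0<t_1<\dots<t_n\le T$ with gaps at least $T/(2n)$. For $1\le s\le n$, let $U_s$ be the infimum of $u_i(t)$ over tokens with $|z_i|\ge r_{n-s}$ and grid times $t\ge t_s$.

The set of $\tau\le t_1$ with $\ut\le R^{-3}$ has measure at least $R^{-3}$, and $u_J\ge1/2$. So \eqref{eq:duhamel} and \eqref{eq:seed} give $U_1\ge R^{-C}e^{-Cb}$. Restricting the integral in \eqref{eq:duhamel} to $[t_s,t_{s+1})$ and using \eqref{eq:step} gives
\[
U_{s+1}\ge\frac{T}{4n}\,e^{-Cb}\,U_s .
\]
Hence $u_i(T)\ge R^{-C}e^{-n\log n-Cnb}$ for every token with $|z_i|\ge r_0$.

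It remains to count these tokens. Apply \eqref{eq:far} at depth zero with $|\xi|=16r_0$. Cauchy--Schwarz and Lemma~\ref{lem:log}(i) give
\[
\mu_0^N\{|z|\ge r_0\}\ge\tfrac14\exp\big(2\Lambda_{\mu_0^N}(\xi)-\Lambda_{\mu_0^N}(2\xi)\big)\ge e^{-Cr_0^2}.
\]
Averaging the nonnegative numbers $u_i(T)$ proves \eqref{eq:sens}.
\end{proof}

The lower bounds concern random fluctuations, so no deterministic finite-size correction can remove them.

\begin{theorem}[Fluctuations of the mean output]\label{thm:lower}
Fix $T\in(0,T_0]$, with $T_0$ as in Proposition~\ref{prop:sens}, and any deterministic real sequence $(c_N)$. With probability tending to one, $|\bar x(T)-c_N|$ is at least
\begin{enumerate}[label=(\alph*)]
\item $\exp(-(1+o(1))\Gamma(N))$ in Example~\ref{ex:G}, if $\log^{(2)}N\le L\le\infty$;
\item $\exp(-C_L(\log N)^{1/(2L+1)})$ in Example~\ref{ex:G}, for fixed finite $L$;
\item $\exp(-C\log^{(2)}N\log^{(3)}N)$ in Example~\ref{ex:C}, if $\log^{(2)}N\le L\le\infty$.
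\end{enumerate}
\end{theorem}

\begin{proof}
Condition on $J$ and on all coordinates of the sample except $m$. Then $m$ is a standard Gaussian variable conditioned to exceed $m'$. When $1\le m'\le R+1$, its density is at most $m'+1/m'\le R+2$, by the Mills ratio bound.

Suppose that some value of $m$ puts the sample in the event of Lemma~\ref{lem:good}. By Proposition~\ref{prop:sens}, $\bar x(T)$ has derivative at least $\chi$ on all of $[m',R+1]$. The values in this interval for which $|\bar x(T)-c_N|\le\chi R^{-2}$ therefore form a set of length at most $2R^{-2}$. It follows that
\[
\mathbb P\big(|\bar x(T)-c_N|\le\chi R^{-2}\big)\le 2(R+2)R^{-2}+o(1)\longrightarrow0 .
\]
We now choose the scales.

(a) Put $b_*=\log^{(2)}R/\log^{(3)}R$. Take $r_0=1$, $n=\lceil\log(c_0R)/\log b_*\rceil$ and $b=(c_0R)^{1/n}\le b_*$. Then $n\sim\log R/\log^{(3)}R$, so $n\le L$ for large $N$. Moreover,
\[
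n\log n\sim\frac{\log R\,\log^{(2)}R}{\log^{(3)}R}\sim\Gamma(N),\qquad nb+\log R=o(\Gamma(N)).
\]

(b) Take $n=L$, $b=(c_0R)^{2/(2L+1)}$ and $r_0=\sqrt b$. Then $\log(R^2/\chi)\le C_LR^{2/(2L+1)}$.

(c) Take $r_0=1$, $n=\lceil\log(c_0R)/\log2\rceil$ and $b=(c_0R)^{1/n}\le2$. Then $n\sim\log^{(2)}N/(2\log2)$, so $n\le L$ for large $N$. Finally, $\log(R^2/\chi)\le C\log R\log^{(2)}R$.
\end{proof}

\section{Finitely Many Attention Heads}\label{sec:heads}

To compare networks with sampled and infinitely many heads, we need an estimate that is uniform in the token distribution, because that distribution depends on the sampled heads.

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
If $\rho$ has moments of all orders, there is a random variable $\Delta_H$ with $\E\Delta_H^2\le C/H$ such that
\[
|\sV_{\rho^H,\mu}(x)-\sV_{\rho,\mu}(x)|\le r^{d^2+3}\Delta_H
\]
simultaneously for all $r\ge1$, all $|x|\le r$ and all $\mu$ supported in the ball of radius $r$.
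\end{lemma}

\begin{proof}
Let $j=\lfloor d^2/2\rfloor+1$. Let $\mathcal H$ be the Sobolev space of order $j$ on $\R^{d\times d}$ for the measure $(1+|B|)^{-d^2-1}dB$. By the Sobolev embedding on unit balls, evaluation at $B$ is a functional $\delta_B\in\mathcal H^*$ of norm at most $C(1+|B|)^{(d^2+1)/2}$.

Put $B=K^\top Q/\sqrt d$. Each $V_{il}\delta_B$ is a square-integrable random element of the Hilbert space $\mathcal H^*$. Its empirical mean over $H$ heads therefore has mean squared error at most $C/H$.

Test this error against $f(B)=\partial_l\Lambda_\mu(Bx)$. A derivative of $f$ of order $s$ is a cumulant of order $s+1$ of a measure supported in the ball of radius $r$, multiplied by $s$ coordinates of $x$. It is thus bounded by $C_sr^{2s+1}$. Hence $\|f\|_{\mathcal H}\le Cr^{2j+1}\le Cr^{d^2+3}$. Summing over $i,l$ proves the claim.
\end{proof}

\begin{theorem}[Joint limit]\label{thm:joint}
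Let Assumptions~\ref{ass:tokens} and \ref{ass:heads} hold and let $T\le T_0$. If $N\to\infty$ and $H/(\log N)^{d^2+3}\to\infty$, then, uniformly in $L$,
\[
\sup_{t\le T}\Wass_2(\mu_t^{N,H},\mu_t^N)=O_{\mathbb P}\big((\log N)^{(d^2+3)/2}H^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
Work on the event $\mu_0^N\in\G_a$, where $\max_j|z_j|\le a\sqrt{\log(3N)}$. Let $X_t$ be the flow started from $\mu_0^N$. Let $Y_t(z_i)$ be the tokens of the network with $H$ heads, and set $Y_t=X_t$ off the sample.

As long as $\|Y_t\|_1\le3$, all tokens lie in a ball of radius $r=C\sqrt{\log N}$. Lemmas~\ref{lem:lip} and \ref{lem:lln} then give
\[
\|Y_t-X_t\|_1\le\int_0^t\big(\lambda_1\|Y_{\ut}-X_{\ut}\|_1+r^{d^2+3}\Delta_H\big)\,d\tau .
\]
So $\|Y_t-X_t\|_1\le Cr^{d^2+3}\Delta_H$. With probability tending to one, the right side is below $1$. Since $\|X_t\|_1\le2$, the bound $\|Y_t\|_1<3$ then persists up to $T$ by continuity. Integrating against $\mu_0^N$ gives the estimate in $\Wass_2$.
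\end{proof}

\section{The Sharp Rates}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Well-posedness is Theorem~\ref{thm:wp}. By \eqref{eq:sample}, Theorem~\ref{thm:stab} applies with probability tending to one to $\nu=\mu_0$, $\nu'=\mu_0^N$ and $\varepsilon=N^{-1/(d+4)}$. Since $\Gamma(N^{1/(d+4)})\sim\Gamma(N)$, this gives the three upper bounds. The lower bounds follow from Theorem~\ref{thm:lower} with $c_N=0$, because $E_N\ge|\bar x(T)|$.

If $H\ge N$, the error in Theorem~\ref{thm:joint} is at most $N^{-1/3}$ with probability tending to one. This is negligible compared with each of the three rates.
\end{proof}

The same argument shows that the three moduli of Theorem~\ref{thm:stab} are optimal in the same sense. In particular, in Example~\ref{ex:G} the solution map on $\G_a$ is not H\"older continuous in $\Wass_2$ at $\gamma$, even for one layer.

\section{Discussion, Open Problems and Conclusion}

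\paragraph{Where the rates come from.}
A head that multiplies the size of a query by $b$ has probability about $e^{-Cb}$. Passing through $n$ layers in a prescribed order costs about $1/n!$. The edge of the sample lies at distance $\sqrt{2\log N}$, and \eqref{eq:sens} records the cost of reaching it. The weighted estimate \eqref{eq:master} shows that no other mechanism produces a larger error at leading order. The results are asymptotic at fixed dimension and do not estimate the error at practical context lengths.

\paragraph{Long depth and other value matrices.}
Convergence is proved only on a short depth interval. We do not know whether it persists throughout the lifespan of the sub-Gaussian solution. The lower bounds use a rank-one mean value matrix to obtain positivity. For $d\ge2$ and $\E V=I$ the upper bounds apply, but we have no matching lower bound.

\paragraph{Joint scaling and training.}
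Liu and Herty ask for a theory of joint fluctuations in $N$ and $H$ \cite[Section 10]{LH}. For frozen heads, Theorems~\ref{thm:lower} and \ref{thm:joint} show what such a theory must accommodate without compact support. In our examples the token fluctuations exceed every negative power of $N$, so they dominate when $H\ge N$. We have not tried to optimize the power $d^2+3$, and we make no claim for a bounded number of heads. Carrying the estimates through the training of $\rho$ on unbounded tokens also remains open.

\paragraph{Conclusion.}
For sub-Gaussian heads with finite Fisher information in the keys, uniqueness and propagation of chaos extend from bounded to sub-Gaussian tokens at short depth. Lipschitz stability and polynomial rates do not extend. Theorem~\ref{thm:main} gives the worst-case rates that take their place.

\end{document}
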